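# Five is the optimal exponent of the expansion constant for distance evaluations on given compressed cover trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2022 Elkin and Kurlin used compressed cover trees on a query set $Q$ and a reference set $R$ to find all $k$-nearest neighbors in time $O(c^{11}k\log k\cdot P)$. Here $c$ is an expansion constant, and $P$ is the sum of $|Q|$, the height of the reference tree and the imbalance of the pair. We determine the best exponent of $c$ when an algorithm receives only two arbitrary such trees and a distance oracle. Every randomized algorithm needs $\Omega(c^5P)$ distance evaluations in the worst case, even for approximate first neighbors. A deterministic algorithm finds exact neighbors with $O(c^5(P+k|Q|))$ evaluations. For one query, a new search order replaces the height by the depth $D$ of the tree, and the optimal number of evaluations for $k=1$ is $\Theta(c^5D)$. Finally, every metric space of $n$ points has a compressed cover tree of depth at most $18\log_2 n$.

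## 1 The neighbor problem on given trees and overview of new results

Let $Q,R$ be finite subsets of a metric space $(X,d)$ with $|R|\ge2$. A compressed cover tree stores each point once, together with a level and a parent. We ask how cheaply neighbors can be found from this information.

**Definition 1.1** (exact and approximate neighbors). For $1\le k\le|R|$, let $d_k(q)$ be the $k$-th smallest distance from $q$ to the points of $R$. Distinct points $p_1,\dots,p_k\in R$ are *$k$-nearest neighbors* of $q$ if $d(q,p_i)=d_i(q)$ for all $i$. A point $p\in R$ is an *$\alpha$-approximate neighbor* if $d(q,p)\le\alpha d_1(q)$. ∎

**Problem 1.2** (search on given trees). An algorithm receives the node labels, levels and parents of compressed cover trees $\mathcal T(Q),\mathcal T(R)$. An oracle evaluates the distance between any two labelled points of $Q\cup R$. Find $k$-nearest neighbors of all $q\in Q$ with as few evaluations as possible. ∎

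As in [6, Theorems 6.5 and 6.8], the input trees can be any valid ones. All operations other than distance evaluations are free. Hence our lower bound also applies to running time, while our upper bounds concern only evaluations.

Section 2 compares the new bounds with past work, and section 3 defines the parameters. Section 4 constructs the hard inputs and proves the lower bound in main Theorem 4.6. Section 5 matches this bound for $k=1$ in Theorem 5.2. Section 6 replaces height by depth for one query in Theorem 6.5. Section 7 builds trees of logarithmic depth in Theorem 7.2.

## 2 Review of past bounds for search on cover trees

**One tree.** In 2006 Beygelzimer, Kakade and Langford [1] introduced cover trees and estimated the search time by multiplying a depth bound by a width bound. In 2015 Curtin [3, section 5.3] found a gap in this argument. Elkin and Kurlin [7] confirmed the gap by a tree of $n$ points and depth $O(\sqrt n)$ on which the original search visits $\Omega(n)$ levels. Their corrected analysis counts levels instead. In 2023 they obtained leading terms $c_m^{10}\log\Delta$ and $c^2c_m^{10}\log|R|$ for one query [8, Corollary 4.7, Theorem 4.9]. Here $\Delta$ is the aspect ratio and $c_m\le c$ is the minimized expansion constant.

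**Two trees.** Paired trees were analyzed by Ram et al. [14] in 2009 and by Curtin et al. [4] in 2015. In the notation of section 3, the time bound of Elkin and Kurlin [6, Theorem 6.8 and its corollary] is
$$O\big(c_{qr}^{11}\,k\log k\cdot(|H|+|Q|+I)\big).\tag{$*$}$$

**Other indexes.** Structures that store further links achieve logarithmic search without any dependence on $\Delta$. This is known for exact search under bounded expansion [11, 5] and for approximate search in doubling metrics [10, 2, 9]. Krauthgamer and Lee [13] proved lower bounds for arbitrary indexes in terms of the doubling dimension. We know of no earlier lower bound that identifies the exponent for cover trees. Ours does not apply to indexes with further links.

**The main novelty** is a family of inputs on which every algorithm needs
$$\Omega\big(c_{qr}^{5}\cdot(|H|+|Q|+I)\big)\tag{$**$}$$
evaluations, together with an algorithm that attains $(**)$ for $k=1$. The lower bound survives if nodes also store parent distances and subtree radii, as implementations do [12]. Theorem 6.5 shows that a bound of the form depth times width does hold for a different search order.

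The long branches in [6, Example A.2] inspired our hidden paths. Heavy centers that lower the doubling constant of a star appear in the work of Soria and Tradacete [15]. The paired traversal in section 5 follows [4, 6] with a different pruning rule.

## 3 Compressed cover trees and their parameters

**Definition 3.1** (a compressed cover tree [6, Definition 3.1]). A *compressed cover tree* $\mathcal T(R)$ is a rooted tree on the vertex set $R$ with integer levels $l(p)$ that satisfy two conditions.

- *Covering:* every non-root node $x$ has a parent $\pi(x)$ with $l(\pi(x))>l(x)$ and $d(x,\pi(x))\le2^{l(x)+1}$.
- *Separation:* any distinct nodes $p,p'$ have $d(p,p')>2^{\min\{l(p),l(p')\}}$.

Raising the root affects neither condition, so we give it the level $+\infty$. Set $C_i=\{p\in R: l(p)\ge i\}$. Every node counts as its own ancestor and descendant. ∎

**Definition 3.2** (height, imbalance and depth). Let $H$ be the set of levels of non-root nodes of $\mathcal T(R)$. The *height* is $|H|$. The *imbalance* is $I=\sum_{q\in Q}|\{i\in H:i\le l(q)\}|$. Set $P=|H|+|Q|+I$. The *depth* $D\le|H|$ is the largest number of edges on a path from the root of $\mathcal T(R)$. ∎

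The conventions in [6] shift levels by one and give the roots finite levels. This changes $P$ by at most a constant factor.

**Definition 3.3** (expansion constants [6, Definition 3.4]). Let $\bar B(p,t)$ denote a closed ball. For a finite set $A$, the *expansion constant* $c(A)$ is the least $c\ge2$ such that $|\bar B(p,2t)\cap A|\le c\,|\bar B(p,t)\cap A|$ for all $p\in A$ and $t\ge0$. Let $c_m=c_m(R)$ be the infimum of $c(A)$ over finite sets $R\subseteq A\subseteq X$. Set $c_{qr}=\max_{q\in Q}c(R\cup\{q\})$, so $c_m\le c_{qr}$. ∎

**Lemma 3.4** (packing [6, Lemmas 3.5 and 3.8]). Let all distances between distinct points of $S\subseteq R$ exceed $\delta$. Then any ball of radius $t>\delta$ contains at most $c_m^{\lceil\log_2(4t/\delta+1)\rceil}$ points of $S$.

The next two elementary lemmas are proved in the appendix.

**Lemma 3.5** (descendants, cf. [6, Lemma 3.7]). If $y$ is a descendant of a non-root node $x$, then $d(x,y)<2^{l(x)+1}$ and $d(\pi(x),y)<2^{l(x)+2}$. Every node is at distance less than $2^{i+1}$ from its lowest ancestor in $C_i$.

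All products of metric spaces below carry the maximum metric.

**Lemma 3.6** (expansion rules).

(a) $c(A\times B)\le c(A)c(B)$.

(b) A finite arithmetic progression has expansion constant at most 3.

(c) $|\bar B(q,22d_k(q))\cap R|\le c_{qr}^5k$ for every $q\in Q$.

**Definition 3.7** (relevant nodes). Fix a query $q$ and write $r(p)=d(q,p)$. A node $x$ is *relevant* if it is the root or if $r(\pi(x))\le5\cdot2^{l(x)}$. For a relevant node $p$, let $E(p)$ consist of $p$ and all descendants of its irrelevant children. ∎

**Lemma 3.8** (properties of relevant nodes).

(a) Every level has at most $c_m^5$ relevant nodes.

(b) The parent of a relevant node is relevant. Hence the sets $E(p)$ partition $R$.

(c) Every $y\in E(p)$ satisfies $\frac15r(p)\le r(y)\le\frac95r(p)$.

*Proof.* (a) Relevant nodes of level $i$ lie in $\bar B(q,7\cdot2^i)$. Apply Lemma 3.4 with $\delta=2^i$ and $\lceil\log_229\rceil=5$.

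(b) If $x$ is relevant and $p=\pi(x)$ is not the root, then $r(\pi(p))\le5\cdot2^{l(x)}+2^{l(p)+1}\le\frac92\cdot2^{l(p)}$.

(c) If $y$ descends from an irrelevant child $x$ of $p$, then $d(p,y)<2^{l(x)+2}<\frac45r(p)$ by Lemma 3.5. □

## 4 Hard inputs and a lower bound for every algorithm

Fix integers $b\ge2$ and $s,m\ge1$. For each of $m$ queries we build $b^5$ short paths at each of $s$ scales. Any one of these paths can be moved to end at the query without changing the labelled tree. The difficulty is to keep the expansion constant $O(b)$.

**Definition 4.1** (the gadget $G$). Let $\Gamma$ be the tree with root $o$ and the seven layers below. The length of an edge is the difference between the altitudes of its ends.

| altitude | 72 | 66 | 50 | 36 | 18 | 9 | 0 |
|---|---|---|---|---|---|---|---|
| children per vertex | $b$ | $1$ | $1$ | $b$ | $b$ | $b^2$ | $0$ |
| number of vertices | $1$ | $b$ | $b$ | $b$ | $b^2$ | $b^3$ | $b^5$ |
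| weight per vertex | $b^4$ | $b^3$ | $b^3$ | $b^3$ | $b^2$ | $b$ | $1$ |

To obtain the metric space $G$, replace each vertex of weight $b^i$ by the *cluster* of words $\{1,\dots,b\}^i$. Two words of one cluster that first differ at position $a$ have distance $2^{1-a}$. Points of different clusters inherit the distance in $\Gamma$, which is at least 6. We identify each vertex with one fixed word of its cluster. All nonzero distances in $G$ lie in $[\frac18,144]$. ∎

**Lemma 4.2** (expansion of the gadget). $c(G)\le7b$.

*Proof.* Let $p$ lie in the cluster of a vertex $v$ of altitude $\eta$. If $t<3$, then $\bar B(p,2t)$ stays in this cluster. Doubling the radius frees at most one letter, so the ball grows by a factor of at most $b$.

Let $t\ge3$, so both balls are unions of clusters. If $|\bar B(p,t)|\ge b^4$, the claim follows from $|G|=b^5+6b^4$. Otherwise choose $i\in\{1,2,3,4\}$ with $b^{i-1}\le|\bar B(p,t)|<b^i$.

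The vertex $v$ has weight less than $b^i$, so it has an ancestor $g_i$ of altitude $9\cdot2^{i-1}$ and weight $b^i$. This ancestor lies outside $\bar B(p,t)$. Hence $t<9\cdot2^{i-1}-\eta$, and so $2t<9\cdot2^i-\eta$.

Any leaf whose path to $v$ passes through $g_i$ is at distance at least $9\cdot2^i-\eta$ from $v$. Therefore all leaves in $\bar B(p,2t)$ descend from one child of $g_i$, and there are at most $b^i$ of them.

For $i\le3$, the ball also misses the ancestor of altitude $9\cdot2^i$, so it stays in one branch below that ancestor. Its non-leaf points thus number at most $b,\ 2b^2,\ 5b^3,\ 6b^4$ for $i=1,2,3,4$, respectively. In all cases $|\bar B(p,2t)|\le7b^i\le7b\,|\bar B(p,t)|$. □

Set $\lambda_j=2^{12j}$ and $L=12s+8$. Let $G_j$ be $G$ with all distances multiplied by $\lambda_j$, and define
$$A=G_1\times\dots\times G_s\times\{-2^L,\dots,2^L\}.$$
Nonzero distances in $A$ lie in $[1,2^{L+1}]$. For a vertex $v\in\Gamma$, let $[v,h]_j\in A$ have the coordinate $v$ in $G_j$, the coordinate $o$ in all other gadgets, and the last coordinate $h\lambda_j$. The *origin* $[o,0]_j$ does not depend on $j$.

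**Definition 4.3** (a skeleton). A *skeleton* is a tree in $A$ with three types of nodes.

- The *spine* consists of the points $w_i=(o,\dots,o,3\cdot2^{i-1})$ for $1\le i\le L-1$. The root is $w_{L-1}$. Every other $w_i$ has level $i$ and parent $w_{i+1}$.
- For each *scale* $j\in\{1,\dots,s\}$ and each vertex $v$ of altitude 18, the *fork* $[v,32]_j$ has level $12j+5$ and parent $w_{12j+6}=[o,96]_j$.
- For each scale $j$ and each leaf $x\in\Gamma$, a *needle* is a path of three nodes of levels $12j+4,\ 12j+3,\ 12j+2$. It hangs from the fork $[v,32]_j$ such that $v$ is an ancestor of $x$.

Let $x',x''$ be the ancestors of $x$ of altitudes 50 and 66. The needle takes one of two positions:
$$\text{resting: }\ [x,0]_j,\ [x,-16]_j,\ [x,-22]_j;\qquad\text{raised: }\ [x',0]_j,\ [x'',0]_j,\ [o,0]_j.$$
Exactly one of the $N=sb^5$ needles is raised. Its last node is the origin. ∎

**Lemma 4.4** (validity of a skeleton). For every choice of the raised needle, the skeleton is a compressed cover tree.

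*Proof.* We have $d(w_i,w_{i+1})=3\cdot2^{i-1}$. A fork of scale $j$ is at distance $64\lambda_j$ from its parent. In both positions, the nodes of a needle are at distances $32\lambda_j,\ 16\lambda_j,\ 6\lambda_j$ from their parents. This proves covering. Separation splits into five cases.

1. The last coordinate of $w_i$ differs by at least $3\cdot2^{i-1}>2^i$ from that of any higher spine node and any raised node. This also suffices for the root $w_{L-1}$, because raised nodes have levels below $L-1$.
2. The $G_j$-coordinate of a fork or resting node of scale $j$ is at distance at least $54\lambda_j>2^{12j+5}$ from $o$. So this node is separated from the spine and from all nodes of other scales. Every pair from different scales is covered, since only one needle is raised.
3. Two forks of scale $j$ are at distance at least $36\lambda_j>2^{12j+5}$.
4. Within scale $j$, a needle node is at distance at least $18\lambda_j>2^{12j+4}$ from all forks and all other needles, already in the $G_j$-coordinate.
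5. In one needle, the first two nodes are at distance $16\lambda_j>2^{12j+3}$. The third is at distance at least $6\lambda_j>2^{12j+2}$ from both. □

A skeleton is too sparse to have a small expansion constant. We repair this by adding points whose tree structure is independent of the raised needle. Fix $0<\epsilon<1$ and set
$$X=A\times\{0,\dots,2^{L+2}\}\times\{u2^{L+4}:0\le u<m\}\times\{0,\epsilon\}.$$

The reference set $R$ is a union of $m$ *blocks*. Block $u$ has the last two coordinates $(u2^{L+4},0)$. It consists of a skeleton in $A\times\{0\}$, with its own choice of a raised needle, and the *filler* $F=A\times\{1,\dots,2^{L+2}\}$.

The query $q_u$ is obtained from the last node of the raised needle in block $u$ by changing the last coordinate to $\epsilon$. So $q_u$ does not depend on which needle is raised. It is at distance $\epsilon$ from that node and at distance at least 1 from the rest of $R$.

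**Lemma 4.5** (the paired trees). The sets $Q=\{q_0,\dots,q_{m-1}\}$ and $R$ have compressed cover trees whose labelled structure does not depend on the raised needles. Moreover,
$$c(X)\le378b,\qquad c_{qr}\le1512b,\qquad |H|\le25s+\log_2m,\qquad P\le55sm.$$
The distances from each node to its parent and to its farthest descendant also do not depend on the raised needles.

*Proof.* **One block.** Choose sets $A_{L+1}\subseteq\dots\subseteq A_{-1}=A$, where $A_i$ is a maximal subset of $A$ with all distances greater than $2^i$. Let $F_i\subseteq F$ consist of all pairs $(a,h)$ with $a\in A_i$ and $h$ divisible by $2^{i+1}$. These sets are nested, $F_{-1}=F$, and $F_{L+1}$ is one point. Distances within $F_i$ exceed $2^i$.

For $i\le L$, give each point of $F_i\setminus F_{i+1}$ the level $i$ and a parent in $F_{i+1}$ within distance $2^{i+1}$. Such a parent exists by maximality of $A_{i+1}$ and by rounding $h$ up. The point of $F_{L+1}$ gets the level $L+1$ and is attached to the skeleton root, at distance $2^{L+2}$. A filler node of level $i$ has $h\ge2^{i+1}$, so it is separated from every possible skeleton node.

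**Joining the blocks.** For $u\ge1$, let $2^{\nu(u)}$ be the largest power of two dividing $u$. Give the root of block $u$ the level $L+3+\nu(u)$, and attach it to the root of block $u-2^{\nu(u)}$. Covering holds with equality. Block roots of level at least $L+3+\nu$ are at least $2^{L+4+\nu}$ apart. All other nodes have levels at most $L+1$, while different blocks are at least $2^{L+4}$ apart. This defines $\mathcal T(R)$. The levels and parents of the block roots also define $\mathcal T(Q)$.

All finite levels lie in $[-1,L+3+\log_2m]$, which bounds $|H|$. Since $\sum_u\nu(u)\le m$, we get $|H|\le I\le m(L+7)\le27sm$, so $P\le55sm$.

**Expansion.** A ball of $G_j$ can change between the radii $t$ and $2t$ only if $\lambda_j/16\le t<144\lambda_j$. These ranges are disjoint for different $j$. Hence $c(G_1\times\dots\times G_s)\le7b$ by Lemma 4.2. Lemma 3.6 gives $c(X)\le7b\cdot3^3\cdot2=378b$.

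Consider a ball of $X$ centered at a point of $R\cup\{q_u\}$. If its radius is less than 1, it has at most two points. Otherwise at least a quarter of its points are filler points. In both cases at least a quarter of the ball lies in $R\cup\{q_u\}$, so $c_{qr}\le4c(X)$.

**Stored distances.** In both positions, a fork and its needle are isometric to the subset $\{0,32,48,54\}\cdot\lambda_j$ of the line. Every higher ancestor is a spine node. From such a node, the last node of any resting needle of the same fork is at least as far as every raised node, in each coordinate. This distance is the same for all resting needles of the fork, and every fork has one. □

**Theorem 4.6** (a lower bound for search on given trees). Fix integers $b\ge2$, $s,m\ge1$ and a real number $\alpha\ge1$. There is a family of inputs to Problem 1.2 with
$$|Q|=m,\qquad c_m\le c_{qr}\le1512b,\qquad D\le25s+\log_2m,\qquad P\le55sm$$
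and the following property. Suppose that a randomized algorithm, on each input, returns $\alpha$-approximate neighbors of all queries with probability at least $2/3$. Then it makes more than $b^5sm/22$ evaluations in the worst case. This holds even if it is also given the distances from every node to its parent and to its farthest descendant.

*Proof.* Use the inputs of Lemma 4.5 with $\epsilon<1/\alpha$. The only correct answer for $q_u$ is then the label of the last node of the raised needle in block $u$.

Choose the raised needles independently and uniformly. Suppose that at most $T$ evaluations are made. By the usual averaging argument [16], we may fix the random bits so that the algorithm is correct on at least $2/3$ of the inputs.

Call a needle *touched* when one of its nodes is passed to the oracle or is returned as an answer. The oracle's replies depend only on the positions of touched needles. After the algorithm stops, touch all remaining needles in a fixed order. Let $t_u$ be the rank of the raised needle in the order in which the needles of block $u$ are first touched.

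Fix the choices in all other blocks. The first needle touched in block $u$ is the same for all $N$ choices in this block. The second is the same for all choices that leave the first resting, and so on. Hence $t_u$ is uniform on $\{1,\dots,N\}$.

The expected number of blocks with $t_u\le N/4$ is therefore at most $m/4$. By Markov's inequality, with probability at least $1/2$ more than half of the blocks have $t_u>N/4$. So this event occurs on some correctly solved input. There the algorithm itself touches every raised needle, which gives
$$2T+m\ge\sum_ut_u>mN/8.$$
Since $N=sb^5\ge32$, we obtain $T>3mN/64>b^5sm/22$. □

**Corollary 4.7** (two consequences for one query).

(a) For $|Q|=k=1$ and $a<5$, no algorithm solves Problem 1.2 with $O(c_{qr}^a\log|R|)$ evaluations.

(b) For every $\alpha$, there are arbitrarily large inputs with $|Q|=1$ and $c_m\le756$ on which $\alpha$-approximate search needs more than $|R|/88$ evaluations in the worst case.

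*Proof.* (a) For $s=m=1$ we have $|R|=O(b^5)$. Let $b\to\infty$.

(b) Take $b=2$, $m=1$ and delete the filler. Then $c_m\le c(X)\le756$ and $|R|=L-1+sb^2+3sb^5\le4sb^5$. The proof of Theorem 4.6 is unchanged. □

## 5 A matching search on paired trees

For a query $q$ and a level $j$, define the *frontier* $N_j(q)=\{p\in C_j:d(q,p)\le3\cdot2^j\}$. Lemma 3.4 gives $|N_j(q)|\le c_m^4$. Frontiers ignore the best neighbor found so far, which keeps their radius small enough for the exponent five.

**Lemma 5.1** (computing frontiers). The sets $N_j(q)$ for all $q\in Q$ and $j\le l(q)+2$ can be determined with $O(c_m^5P)$ evaluations.

*Proof.* Suppose that we know all $p\in C_j$ with $d(q,p)\le\frac52\cdot2^j$, together with their distances to $q$. Their children of level $j-1$ are exactly the relevant nodes of that level. Evaluating these children costs at most $c_m^5$, and costs nothing if $j-1\notin H$. Every point of $N_{j-1}(q)$ either lies in $C_j$ or has its parent within $5\cdot2^{j-1}$ of $q$. So $N_{j-1}(q)$ is now known, and we can descend again.

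For the root of $\mathcal T(Q)$, start by evaluating its distance to the root of $\mathcal T(R)$. Process every other query $q$ after its parent $q'$. Set $j=l(q)+3\le l(q')+2$. Then $d(q,q')\le2^{j-2}$, so the known set $N_j(q')$ contains all points of $C_j$ within $\frac52\cdot2^j$ of $q$. Evaluate their distances to $q$ by scanning $N_j(q')$, then descend. The cost for $q$ is at most $c_m^5(3+|\{i\in H:i\le l(q)\}|)$. Sum over $q$. □

**Theorem 5.2** (an upper bound for paired trees). A deterministic algorithm solves Problem 1.2 with
$$O\Big(c_m^5P+\sum_{q\in Q}|\bar B(q,22d_k(q))\cap R|\Big)\le O\big(c_{qr}^5(P+k|Q|)\big)$$
evaluations.

*Proof.* Apply Lemma 5.1 and fix $q\in Q$. For any $j$, let $q_j$ be the lowest ancestor of $q$ of level at least $j-2$. Then $N_j(q_j)$ is known, and $d(q,q_j)<2^{j-1}$ by Lemma 3.5. Let $U_j$ consist of all reference points whose lowest ancestor in $C_j$ belongs to $N_j(q_j)$. Lemma 3.5 and the triangle inequality give
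$$\bar B(q,2^{j-1})\cap R\ \subseteq\ U_j\ \subseteq\ \bar B(q,\tfrac{11}2\cdot2^j).$$

Starting from $j=\min H$ and increasing $j$, evaluate the distances from $q$ to all points of $U_j$ not yet seen. Stop when $U_j$ has $k$ points within $2^{j-1}$ of $q$. By the first inclusion, $U_j$ then contains all $k$-nearest neighbors.

If we stop at $j=\min H$, then $C_j=R$ and $|U_j|\le c_m^4$. Otherwise $d_k(q)>2^{j-2}$, so all evaluated points lie within $22d_k(q)$ of $q$. Lemma 3.6(c) gives the second bound. □

For $k=1$, Theorems 4.6 and 5.2 show that $O(c_{qr}^aP)$ evaluations suffice on all inputs if and only if $a\ge5$.

## 6 A search whose cost depends on depth instead of height

Fix one query $q$. A top-down search can waste many levels while one node stays very close to $q$. It cannot simply skip those levels, because a needle may start on any of them. We will work from both ends at once.

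**Definition 6.1** (occupied levels and pending nodes). For $p\in R$, set $J(p)=\{i\in\mathbb Z: i\le l(p),\ 2r(p)\le2^i\}$. A node $p$ is *evaluated* once $r(p)$ is known. A level is *occupied* if it lies in $J(p)$ for an evaluated node $p$, and *free* otherwise. A node is *pending* if it is relevant and unevaluated, while its parent is evaluated. ∎

All these states are determined by the evaluations already made.

**Lemma 6.2** (critical levels of a path).

(a) The sets $J(p)$ are pairwise disjoint.

(b) For a relevant non-root node $y$, let $S(y)$ consist of the levels $l(x),\dots,l(x)+3$ for all non-root ancestors $x$ of $y$. Then $|S(y)|\le4D$. If $i\ge l(y)$ and $i\notin S(y)$, then $i\in J(a)$ for the lowest ancestor $a$ of $y$ in $C_i$.

*Proof.* (a) If $i\in J(p)\cap J(p')$, then $p,p'\in C_i$ and $d(p,p')\le2^i$, so $p=p'$.

(b) Since $l(y)\in S(y)$, we have $i>l(y)$ and $a\ne y$. Let $x$ be the child of $a$ on the path to $y$. Then $i>l(x)$ and $i\notin S(y)$ force $i\ge l(x)+4$. As $x$ is relevant, $2r(a)\le10\cdot2^{l(x)}\le2^i$. □

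**Algorithm 6.3** (search from both ends). The input is $q$, $k$ and a tree $\mathcal T(R)$ of depth $D$.

1. Evaluate the root. Initially all levels are closed.
2. Repeat the following round $4D+k+7$ times.
   - Among the levels that have a pending node, open the **highest free** level and the **lowest occupied** level, where they exist. Opened levels stay open.
   - While some pending node lies on an open level, evaluate it.
3. Scan the nodes evaluated in steps 1–2 in increasing order of $r$. At a node $p$, stop if $k$ evaluated points are closer to $q$ than $r(p)/5$. Otherwise evaluate all points of $E(p)$.
4. Return the $k$ closest evaluated points.

**Lemma 6.4** (progress in every round). After step 2, every relevant node $y$ with $r(y)\le5d_k(q)$ is evaluated.

*Proof.* Write $d_k=d_k(q)$. Let $V$ be the set of levels $i$ that have a relevant node and satisfy $2^i<10d_k$. If $7\cdot2^i<d_k$, such a node is closer to $q$ than $d_k$, so there are at most $k-1$ levels of this kind. At most 7 levels satisfy $d_k/7\le2^i<10d_k$. Hence $|V|\le k+6$.

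Suppose that $y$ is unevaluated at the start of a round. Let $x$ be its highest unevaluated ancestor. Then $x$ is pending, and no descendant of $x$ is evaluated. We show that the round opens a level in $S(y)\cup V$.

**Case 1: $l(x)$ is free.** The round opens a free level $i\ge l(x)$. If $i\notin S(y)$, then $i>l(x)$. The lowest ancestor $a$ of $y$ in $C_i$ is then a proper ancestor of $x$, so it is evaluated. Lemma 6.2(b) gives $i\in J(a)$, although $i$ is free. Hence $i\in S(y)$.

**Case 2: $l(x)$ is occupied.** The round opens an occupied level $i\le l(x)$, so $i\in J(z)$ for an evaluated node $z$. The lowest ancestor $a$ of $y$ in $C_i$ is a descendant of $x$, so $a\ne z$. By Lemma 6.2(a), $i\notin J(a)$. If $i\ge l(y)$, then Lemma 6.2(b) gives $i\in S(y)$. If $i<l(y)$, then $a=y$ and $2^i<2r(y)\le10d_k$, so $i\in V$.

At the start of a round no pending node lies on an open level, so this level is new. Since $|S(y)\cup V|\le4D+k+6$, the node $y$ cannot be unevaluated at the start of all rounds. □

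**Theorem 6.5** (search in terms of depth). On any compressed cover tree of depth $D$, Algorithm 6.3 finds $k$-nearest neighbors of one query $q$ with at most
$$1+2(4D+k+7)\,c_m^5+|\bar B(q,9d_k(q))\cap R|$$
evaluations. For $k=1$, steps 1–2 alone find a 5-approximate neighbor with $O(c_m^5D)$ evaluations.

*Proof.* Each round opens at most two levels, and Lemma 3.8(a) bounds the total cost of each level.

By Lemma 3.8(b,c), every point within $d_k(q)$ of $q$ lies in some $E(p)$ with $r(p)\le5d_k(q)$. By Lemma 6.4 all these nodes $p$ are evaluated in step 2, which proves the approximate claim.

Step 3 cannot stop at such a node, because fewer than $k$ points are closer than $d_k(q)$. After passing all such nodes it has evaluated the true neighbors, so it stops at the next node, if there is one. By Lemma 3.8(c), it evaluates only points within $9d_k(q)$ of $q$. □

**Corollary 6.6** (the optimal cost of one query). Let $c\ge3024$ and $D\ge25$. Consider one query on a given tree of depth at most $D$. The optimal worst-case number of evaluations is $\Theta(c^5D)$ for each of the following tasks:

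- finding an exact first neighbor when $c(R\cup\{q\})\le c$;
- finding a 5-approximate neighbor when $c_m(R)\le c$.

*Proof.* Theorem 6.5 and Lemma 3.6(c) give the upper bounds. For the lower bounds, apply Theorem 4.6 with $m=1$, $b=\lfloor c/1512\rfloor$ and $s=\lfloor D/25\rfloor$. □

**Example 6.7** (the tall imbalanced tree). The tree in [6, Example A.2] has $n$ points, one node on each level, and depth $\sqrt{n-1}$. Its height is $n-1$, yet steps 1–2 for $k=1$ make only $O(\sqrt n)$ evaluations for every query. ∎

## 7 Compressed cover trees of logarithmic depth

The height can be linear in $|R|$, but a suitable insertion order always makes the depth logarithmic. The next lemma uses repeated halving of balls, a standard device in metric partitioning, see for example [10].

**Lemma 7.1** (a point that sees few scales). Every metric space $R$ of $n\ge2$ points has a point $y$ such that $\lfloor\log_2d(y,p)\rfloor$ takes at most $6\log_2n$ values over $p\in R\setminus\{y\}$.

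*Proof.* We build nested balls $B_t=\bar B(x_t,\rho_t)$ in $R$, starting from any $x_0$ and $\rho_0=2\,\mathrm{diam}(R)$. If $\bar B(x_t,\rho_t/2)=\{x_t\}$, stop and set $T=t$, $y=x_t$.

Otherwise let $z$ be a farthest point from $x_t$ in $\bar B(x_t,\rho_t/2)$. Set $\delta_t=d(x_t,z)$ and $\rho_{t+1}=\delta_t/3$. The balls of radius $\rho_{t+1}$ around $x_t$ and $z$ are disjoint subsets of $B_t$. Let $B_{t+1}$ be the one with fewer points.

Then $1\le T\le\log_2n$. Since $\delta_{t+1}\le\delta_t/6$, we have $d(x_t,y)\le\frac65\delta_t\le\frac35\rho_t$ for $t<T$.

Take $p\ne y$ and set $e=d(p,y)$. We claim that $e\in[\delta_j/9,\,3\delta_j]$ for some $j<T$. Let $t$ be the last index with $p\in B_t$. If $t=T$, then $\rho_T/2<e\le\rho_T$, so $j=T-1$ works.

If $t<T$, then $e>\frac25\rho_{t+1}>\delta_t/9$. So $j=t$ works unless $e>3\delta_t$. In that case $d(p,x_t)>\delta_t$, which forces $d(p,x_t)>\rho_t/2$ and $t\ge1$. Then $\rho_t/2<e+\frac65\delta_t<\frac75e$, while $e\le\frac85\rho_t$. As $\rho_t=\delta_{t-1}/3$, the index $j=t-1$ works.

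Each of these $T$ intervals gives at most six values of $\lfloor\log_2e\rfloor$. □

**Theorem 7.2** (shallow trees). Every metric space $R$ of $n$ points has a compressed cover tree of depth at most $18\log_2n$.

*Proof.* We use induction from the trivial case $n=1$. Take $y$ from Lemma 7.1 and a tree on $R\setminus\{y\}$ of the required depth. Insert $y$ as a leaf in the usual way [1, 8]. Namely, let $j$ be the least integer with $d(y,C_j)\le2^j$. Set $l(y)=j-1$ and choose a parent in $C_j$ within $2^j$ of $y$. Separation holds by minimality of $j$. The depths of the old nodes do not change.

Consider an edge on the path from the root to $y$ whose lower end has level $i$. Its ends are more than $2^i$ apart, and both are closer to $y$ than $2^{i+2}$ by Lemma 3.5. So one end $p$ satisfies $\lfloor\log_2d(y,p)\rfloor\in\{i-1,i,i+1\}$. Different edges have different levels $i$, so each value in Lemma 7.1 serves at most three edges. □

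**Corollary 7.3** (search without the aspect ratio). Every finite set $R$ has a compressed cover tree on which, for every query $q$, exact $k$-nearest neighbors can be found with
$$O\big(c_m^5(\log|R|+k)+|\bar B(q,9d_k(q))\cap R|\big)$$
evaluations. On the same tree, a 5-approximate neighbor needs only $O(c_m^5\log|R|)$ evaluations.

*Proof.* Combine Theorems 6.5 and 7.2. □

## 8 Conclusions and remaining problems

For distance evaluations on arbitrary given trees, the exponent 11 in $(*)$ can be lowered to 5 and no further. For $k=1$, the linear dependence on $|H|+|Q|+I$ is optimal as well. Neither randomization nor approximation changes these conclusions. For one query, the depth can replace the height, and a suitable tree makes the depth logarithmic in every metric space.

Three questions remain open.

1. Our lower bound uses trees chosen by an adversary. What is the best exponent if the tree builder cooperates with the search?
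2. The construction in Theorem 7.2 takes polynomial time and may use all pairwise distances. Can shallow trees be built in time $c_m^{O(1)}|R|\log|R|$?
3. What is the optimal joint dependence on $c_{qr}$ and $k$ for large $k$?

## Appendix: proofs of the auxiliary lemmas from section 3

*Proof of Lemma 3.5.* Levels strictly decrease along the path from $x$ to $y$. Its finitely many edges therefore have lengths at most $2^{l(x)},2^{l(x)-1},\dots$, whose sum is less than $2^{l(x)+1}$. The edge to $\pi(x)$ adds at most $2^{l(x)+1}$. For the last claim, the node is either its own lowest ancestor in $C_i$, or it descends from a child of that ancestor of level at most $i-1$. □

*Proof of Lemma 3.6.* (a) A ball in a product is a product of balls.

(b) Suppose that a ball has $a$ points to the left of its center and $a'$ to the right. The doubled ball has at most $1+(2a+1)+(2a'+1)\le3(1+a+a')$ points.

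(c) The case $d_k(q)=0$ is trivial. Otherwise the ball of radius $\frac{22}{32}d_k(q)$ around $q$ contains at most $k-1$ points of $R$, hence at most $k$ points of $R\cup\{q\}$. Double its radius five times. □
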